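# From One Individual to Three: Optimal First Hitting Times of Equality-Only Selection on Injective Functions of Unitation

Claude

*Autonomous unpublished manuscript*

***Abstract*—An evolutionary algorithm (EA) whose selection only tests fitness values for equality behaves identically on OneMax, on a trap, and on every other injective function of the number of ones. This paper asks how fast such an EA can reach the optimum $0^n$ when its population is its only memory. We consider $(N+N)$ EAs with one-bit mutation, an unordered population, and the same selection rule in every generation. We prove that the least possible mean first hitting time, from the worst initial population, is $(1+o(1))2^n$ generations for $N=1$, $\Theta(n^{3/2}\log n)$ for $N=2$, and $\Theta(n+(n\log n)/N)$ for $N\ge3$. The lower bounds for $N\ne2$ hold for every fitness-based rule of this model on some fixed function. The lower bound for $N=2$ extends to all these rules if the function may change between generations.**

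***Index Terms*—Deception, evolutionary algorithms, first hitting time, invariance, population size.**

## I. Introduction

He and Yao [1] showed that a population can reduce the mean first hitting time of an EA from exponential to polynomial. Their test functions (8)–(11) all depend injectively on the number of ones, so they are a single landscape with the fitness values renamed. Their selection rule, however, changes with the function. On the trap, for instance, it preserves the worst individual as well as the best. Since a single individual that prefers worse offspring also finds the trap's optimum quickly, it is unclear how much credit belongs to the population. We therefore ask what each population size can achieve when one rule must cope with every renaming.

Sharp effects of population size are known for particular EAs on constructed functions [2], [3]. The closest work to ours is frequency fitness assignment [4], which uses only equality of fitness values and keeps a table of how often each value has occurred. Experiments suggest that it needs about $n^2\ln n$ evaluations on OneMax, Jump and Trap. Fitness uniform selection [5] also favors rare values, but uses their magnitudes. Bossek and Sudholt [6] prove an $O(n^2\log n)$ bound on all functions of unitation for an algorithm that stores $n+1$ individuals and reads their numbers of ones. Both [4] and [6] use bitwise mutation. With one-bit mutation and one extra bit of memory, Bendahi *et al.* [7] obtain $O(n^{k+1}\log n)$ when the slope changes sign a constant number $k$ of times.

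We show that three individuals, with no other memory, solve all renamings of OneMax in $O(n\log n)$ evaluations. We also find the optimal order for every other population size. The cases $N=1$ and $N\ge3$ are elementary. The main work is the case $N=2$, where the exponent $3/2$ appears.

Our upper bounds store a direction of travel in the population. Encoding state in a population is familiar from memory-restricted black-box algorithms [8], and the benefit of a persistent direction is familiar from lifted Markov chains [9]. Our lower bound for $N=2$ combines drift analysis [10] with the corrector method for processes with fast and slow components [11].

Section II defines the model. Section III answers three questions about equality-only selection.

1) Can one individual do better than a blind random walk?
2) How many individuals are needed to match a rule tailored to the function?
3) What is the best that two individuals can do?

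Section IV concludes.

## II. Algorithms, Markov Chain Model, and First Hitting Time

### A. Problems and Algorithms

The *level* $|x|$ of $x\in\{0,1\}^n$ is its number of ones. Let $\mathcal F_n$ consist of the functions $f(x)=g(|x|)$ with $g$ injective and maximal at $0$. It contains functions (8)–(11) of [1] and, after complementing all bits, OneMax, Trap and every Jump function.

As in [1], a population is an unordered collection of $N$ strings. A generation has two steps.

**Mutation:** Each parent produces one offspring by flipping one uniformly chosen bit.

**Selection:** A randomized rule receives the multiset of parent fitness values and the multiset of offspring fitness values. It chooses $N$ of the $2N$ individuals, with repetition allowed.

The rule may depend on $n$ and $N$. It does not see the time, the strings, or which offspring came from which parent.

### B. Equality-Only Selection and Its First Hitting Time

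*Definition 1:* A rule is *equality-only* if it commutes with every injective renaming of fitness values.

Under such a rule, the multiset of levels is a homogeneous Markov chain, and this chain is the same for every $f\in\mathcal F_n$. We identify populations with their levels.

*Definition 2:* Let $T$ be the number of generations until $0^n$ first appears as a parent or offspring. Put

$$T_N(n)=\inf_{\text{equality-only rules}}\ \max_{X_0}\ \mathbb E[T\mid X_0].$$

This is also the best guarantee available to any rule when the function can change over time.

*Lemma 1:* For every rule there are an initial population and a sequence $f_0,f_1,\ldots\in\mathcal F_n$ such that $\mathbb E T\ge T_N(n)$ when generation $t$ evaluates parents and offspring by $f_t$.

*Proof:* Give level $0$ the value $n+1$. In each generation, give the other levels a fresh uniformly random permutation of $1,\ldots,n$. Until time $T$, the levels evolve as under an equality-only rule, namely the rule that labels the distinct values at random and then applies the given rule. Average over the sequences. □

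### C. Preliminary Facts

Throughout, $n$ is large, and $C,c>0$ are absolute constants that may change from line to line. A prime on a random variable denotes its next value. We write $\Delta F=\mathbb E[F(X')-F(X)\mid X]$. For bounded $F$ and a stopping time $\sigma$ of finite mean,

$$\mathbb E F(X_\sigma)-F(X_0)=\mathbb E\sum_{t<\sigma}\Delta F(X_t).\tag{1}$$

An individual at level $k$ mutates down with probability $d_k=k/n$ and up with probability $u_k=1-k/n$. For two parents at levels $a\le b$, define the *gap* $D=b-a$ and the *center* $S=(a+b-n)/2$. The mutation outcomes *up*, *down*, *apart* and *together* have probabilities

$$p_\uparrow=u_au_b,\quad p_\downarrow=d_ad_b,\quad p_+=d_au_b,\quad p_-=u_ad_b.$$

Direct calculation gives

$$p_\uparrow-p_\downarrow=-\frac{2S}n,\qquad p_--p_+=\frac Dn,\qquad q:=p_++p_-=\frac12-\frac{2S^2}{n^2}+\frac{D^2}{2n^2}.\tag{2}$$

A *free step* replaces both parents by their offspring. For $D\ge2$ it has $\Delta S=-2S/n$ and $\Delta D=-2D/n$.

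## III. From One Individual to Three

*Theorem 1:* In the model of Section II,

$$T_N(n)=\begin{cases}(1+O(1/n))\,2^n,&N=1,\\ \Theta(n^{3/2}\log n),&N=2,\\ \Theta\big(n+(n\log n)/N\big),&N\ge3,\end{cases}$$

with constants independent of $N$.

The theorem follows from Propositions 1–4.

### A. One Individual

*Proposition 1:* Let $N=1$.

1) Every rule, equality-only or not, has $\mathbb E T\ge2^n-1$ on some fixed $f\in\mathcal F_n$ from some initial point.
2) The rule that always keeps the offspring has $\mathbb E T\le(1+O(1/n))2^n$.

*Proof—Part (1):* Let $g(0)=n+1$, and let $g(1),\ldots,g(n)$ be a permutation of $1,\ldots,n$. Let $A(y,z)$ be the probability that an offspring of value $z$ replaces a parent of value $y$. If $A(y,z)=0$ for some distinct $y,z\le n$, then $g(n)=y$ and $g(n-1)=z$ make level $n$ absorbing. Otherwise, the passage-time formula for birth–death chains gives, from level $1$,

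$$\mathbb E T=\sum_{k=1}^n\binom nkW_k,\qquad W_k=\prod_{j=1}^{k-1}\frac{A(g(j),g(j+1))}{A(g(j+1),g(j))}.$$

Reversing $g(1),\ldots,g(k)$ inverts $W_k$. Hence the average of $W_k$ over all permutations is at least $1$, and some permutation has $\mathbb E T\ge2^n-1$.

*Part (2):* The mean time from level $k$ to $k-1$ is $\sum_{j\ge k}\binom nj/\binom{n-1}{k-1}$. This equals $2^n-1$ for $k=1$ and $1$ for $k=n$. The other terms sum to $O(2^n/n)$. □

### B. Three or More Individuals

With $N\ge3$, multiplicities can distinguish a *head* from a *tail*. Put $m=\lfloor(N-1)/2\rfloor$ and $B=2n+2n(1+\ln n)/m$.

**Selection A:** Apply the first of the following steps that takes effect.

1) If all parents tie, keep $N-m$ copies of a parent and $m$ copies of a uniformly random offspring.
2) With probability $1/(2B)$, *restart*: keep $N$ copies of a parent chosen uniformly among those whose value is least frequent among the parents.
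3) Suppose the parents have exactly two values, the head with multiplicity $m$ and the tail with multiplicity $N-m$. Let $j$ be $m$ minus the number of offspring that tie with the tail. If $j\ge1$ and exactly one value absent from the parents occurs exactly $j$ times, keep $m$ copies of that value and $N-m$ copies of the head.
4) Keep the parents.

*Proposition 2:*

1) For $N\ge3$, Selection A has $\mathbb E T=O(n+(n\log n)/N)$ from every initial population.
2) For every $N$ and $f\in\mathcal F_n$, every rule started with all individuals at level $n$ has $\mathbb E T\ge\max\{n,(n\ln n)/N\}$.

*Proof—Part (1):* After a restart, step 1 places the head next to the tail. Suppose the head is at $k$ and the tail at $k+1$. Then $j$ is the number of offspring at $k-1$. The only other new level is $k+2$, and its multiplicity is an independent binomial variable with $N-m>m$ trials. So step 3 never moves the head backward. It moves the head to $k-1$ whenever $j\ge1$ and this binomial variable differs from $j$.

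For $1\le j<N-m$, the binomial probabilities satisfy $b_{j-1}b_{j+1}\ge b_j^2/4$. Thus $b_{j-1}+b_{j+1}\ge b_j$, and $b_j\le1/2$. Without restarts, the mean time to advance is therefore at most

$$\frac2{1-(1-k/n)^m}\le2+\frac{2n}{mk}.$$

These times sum to at most $B$. The upward direction is symmetric. Hence, with probability at least $1/2$, the head reaches the end it is facing before the next restart. If that end is level $n$, the restart clones the head, and the new direction is downward.

So from any population, the optimum is found before the third restart with probability at least $1/4$. Restarts are at most $2B+1$ generations apart on average, which gives $\mathbb E T=O(B)$.

*Part (2):* While the lowest level generated so far is $k$, a generation produces level $k-1$ with probability at most $\min\{1,Nk/n\}$. No level can be skipped. Sum the waiting times. □

### C. Two Individuals: The Upper Bound

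Two individuals cannot mark a head by multiplicity. They can still move away from the middle level, because fitness values that are generated less often tend to lie farther out.

**Selection B** (parameters $\varepsilon,\eta,\gamma$):

1) If the parents tie, keep one parent and a uniformly random offspring.
2) If the parents differ and exactly one offspring ties with a parent, let $x$ be the other parent and $y$ the other offspring. Keep $\{x,x\}$ with probability $1-\eta$, and $\{x,y\}$ with probability $\eta$.
3) If all four values differ, keep both offspring with probability $\varepsilon$.
4) If the parents differ and the offspring tie with each other, keep both offspring with probability $\varepsilon\gamma$.

In all remaining cases, keep both parents.

Steps 1 and 2 drive the pair outward. A positive even gap serves as a second mode, in which mutation carries the pair back to the middle. Step 3 cannot see the parity of the gap, so it also interrupts the outward journey. The next lemma bounds these interruptions.

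*Lemma 2:* Let $\tau$ be the number of free steps that take an odd gap $D_0\ge3$ to gap $1$. Then $\mathbb E\tau=O(n\log n)$. If the start is $\{j-1,j+2\}$ and $m=\min\{j,n-1-j\}$, then

$$\mathbb E\tau\le Cn^{3/2}/m,\qquad \mathbb E\ln(1+\tau/m)\le C\sqrt n/m.\tag{3}$$

*Proof:* By (2), $\mathbb E[D_t;\tau>t]\le D_0e^{-2t/n}$. This proves the first claim.

Let $m_i$ be the distance of the initially lower individual from $\{0,n\}$ after $i$ steps, letting it continue after $\tau$. Before $\tau$ we have $q_i\ge m_i/n$.

Fix $r>D_0$. The gap is a supermartingale, so it reaches $[r,\infty)$ before $1$ with probability at most $D_0/r$. Until either happens, $D(2r-D)$ has drift at most $-4q$. By (1), the expected sum of the $q_i$ over this period is at most $D_0r/2$. Markov's inequality gives

$$\mathbb P(\tau>t)\le\frac{2D_0}r+\mathbb P\Big(\sum_{i<t}m_i<nr^2\Big).\tag{4}$$

This also holds, trivially, for $0<r\le D_0$.

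When $m_i\le n/4$, it increases with probability at least $3/4$. Since $\frac34e^{-1/2}+\frac14e^{1/2}<e^{-1/8}$, we get

$$\mathbb E e^{-m_i/2}\le e^{-m_0/2-i/8}+Ce^{-n/8}.$$

Hence $\mathbb P(m_i\le(m_0+t)/32)\le Ce^{-t/32}$ for $t/2\le i<t\le n$. For $2\le t\le n$, take $r^2=t(m_0+t)/(96n)$. The last term of (4) is then at most $Cte^{-t/32}\le C/r$. Therefore

$$\mathbb P(\tau>t)\le CD_0\sqrt{\frac n{t(m_0+t)}}\qquad(1\le t\le n).$$

For $t>n$, apply this bound to the last $n$ steps and use the first line of the proof. This gives $\mathbb P(\tau>t)\le CD_0e^{-2t/n}/\sqrt n$.

Now take $D_0=3$ and $m_0\ge m-1$. Summing the tail bounds gives $\mathbb E\tau\le Cn/\sqrt m\le Cn^{3/2}/m$. The second bound in (3) follows from $\mathbb E\ln(1+\tau/m)\le\sum_{t\ge0}\mathbb P(\tau>t)/(m+t)$ and $\sum_{t\ge1}t^{-1/2}(m+t)^{-3/2}\le2/m$. □

*Proposition 3:* For sufficiently small constants $c_1,c_2>0$, Selection B with

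$$\varepsilon=\frac{c_1}{\sqrt n},\qquad\eta=\frac{c_2}{n\ln n},\qquad\gamma=\frac1{8\sqrt n\ln n}$$

has $\mathbb E T=O(n^{3/2}\log n)$ from every initial population.

*Proof:* Let the chain continue after $T$. A *round* starts at a population $\{k,k\}$ and ends with the next use of step 2. Its *endpoint* is the level of $x$. With probability $1-\eta$, another round starts there. Otherwise an *even phase* starts at gap $2$ and lasts until the gap is $0$.

*Step 1: rounds with $\varepsilon=0$.* Let $0<k<n$, $z=k-n/2$ and $y=z/n$. Put $R_j=u_ju_{j+1}+d_jd_{j+1}\in[1/3,1]$. The endpoint is $k+1$ or $k-1$ with respective probabilities

$$\pi_+=u_kd_kd_{k+1}/R_k,\qquad \pi_-=u_kd_ku_{k-1}/R_{k-1},$$

and is $k$ otherwise. Thus $u_kd_k\le\pi_++\pi_-\le6u_kd_k$. Since $R_k=\frac12+2y^2+2y/n$ and $R_{k-1}=\frac12+2y^2-2y/n$,

$$\mu:=\pi_+-\pi_-=\frac{u_kd_k\,y\,(1+4y^2-2/n-4/n^2)}{R_kR_{k-1}}.$$

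So $\mu$ has the sign of $z$, and $|\mu|\ge u_kd_k|z|/(2n)$. Define

$$\psi(z)=n\ln(z^2+8n),\qquad\lambda(z)=n\ln(1+n/2-|z|),\qquad V=\lambda-\psi.$$

We have $|\psi'|\le\sqrt n$ and $\psi''\ge-1/32$ everywhere, and $\psi''\ge1/18$ for $z^2\le4n$. By Taylor's formula, the mean increase of $\psi$ in a round is at least $u_kd_k/36$ if $z^2\le2n$. Otherwise it is at least $u_kd_k(1/5-6/64)$, which is larger.

By concavity, the mean increase of $\lambda$ is at most $-n|\mu|/(1+n/2-|z|)$. This is nonpositive, and it is at most $-3/64$ when $|z|\ge n/4$. Since $u_kd_k\ge3/16$ for $|z|\le n/4$, every such round lowers $V$ by at least $1/192$ on average.

*Step 2: rounds with $\varepsilon>0$.* A stay at $\{j,j+1\}$ now ends either with step 2 or with an *excursion*, which starts at gap $3$ and returns to gap $1$. Let $m=\min\{j,n-1-j\}$. An excursion has probability at most $\varepsilon p_+/R_j\le3\varepsilon m/n$.

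For a pair at gap $1$, let $\bar V$ be the mean of $V$ at the endpoint, given that the stay ends with step 2. The mean displacement from $S$ to this endpoint has the sign of $S$. Hence $\bar V\le V(S)+\sqrt n$, by Jensen's inequality for $\lambda$. If $m\ge1$, the derivative bounds also give $\bar V\ge V(S)-\sqrt n-n/m$.

Each free step raises $-\psi(S)$ by at most $2S\psi'(S)/n+1/64\le5$ on average. A whole excursion raises $\lambda(S)$ by at most $n\ln(1+\tau/m)$. By (3), an excursion raises $\bar V$ by at most $Cn^{3/2}/m$ on average, and its mean duration is at most $Cn^{3/2}/(\varepsilon m)$ generations.

A round has at most two stays on average. So its mean length is $O(\sqrt n)$, and excursions add at most $C\varepsilon\sqrt n$ to the mean change of $V$. Choose $c_1$ to make this at most $1/384$.

The range of $V$ has length $O(n\log n)$. With $\eta=0$, the chain would therefore reach $\{0,0\}$ or $\{n,n\}$ in $O(n\log n)$ rounds on average. For small $c_2$, it does so before the next even phase with probability at least $1/2$. The mean time until that phase is $O(\sqrt n/\eta)=O(n^{3/2}\log n)$.

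*Step 3: length of an even phase.* Each generation attempts a free step with probability $\varepsilon$. An attempt from gap $2$ to gap $0$, called a *collision*, is refused with probability $1-\gamma$. Put

$$\Phi=S^2/n+10n\ln(1+D/\sqrt n).$$

In a free step, $S^2/n$ has drift at most $2q-1+1/n$ by (2). The drift of $n\ln(1+D/\sqrt n)$ is at most

$$-\frac{2D}{\sqrt n+D}-\frac{2qn}{(\sqrt n+D+2)^2}\le-\frac q5,$$

as is seen by treating $D\ge\sqrt n$ and $D<\sqrt n$ separately. So $\Phi$ has drift at most $-1/2$ per free step. A refusal adds at most $20\sqrt n$, and there are at most $1/\gamma$ refusals on average. From any positive even gap, the phase thus takes $O(n\log n)$ attempts, or $O(n^{3/2}\log n)$ generations, on average.

*Step 4: an even phase forgets the side.* The mirror map $k\mapsto n-k$ preserves the transition probabilities. For even $n$, call a time in an even phase *balanced* if $S=0$. The population then equals its mirror image.

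For odd $n$, a step from $S=\pm\frac12$ to $S=\mp\frac12$ takes the population to its mirror image, with some probability $p\le\varepsilon$. Using part of the probability of staying put, realize this step as follows: with probability $2p$, toss a fair coin between the population and its mirror image. Call the time of this toss balanced.

In both cases, after a balanced time, the next visit to $\{0,0\}$ or $\{n,n\}$ is to $\{0,0\}$ with probability $1/2$.

Start at gap $2$ and run for $t=\lceil n\ln n/\varepsilon\rceil$ generations, refusing all collisions. The variable that equals $|S|$ before the first balanced time, and $0$ from then on, has its mean multiplied by $1-2\varepsilon/n$ in each generation. Its nonzero values are at least $1/2$. So a balanced time occurs with probability at least $1-1/n$.

Moreover, $\Delta(D^2)\le\varepsilon(8-4D^2/n)$, so $\mathbb E D^2\le2n$ throughout. Since $\Delta D=-2\varepsilon D/n+2\,\mathbb P(\text{collision})$, the mean number of collisions is at most

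$$\sqrt{2n}\,(1/2+\varepsilon t/n)\le2\sqrt n\ln n.$$

The true phase therefore ends within $t$ generations with probability at most $1/4$. It contains a balanced time with probability at least $1/2$.

*Step 5: conclusion.* By Lemma 2 and Steps 2 and 3, any population reaches gap $0$ in mean time $O(n^{3/2}\log n)$. From then on the run splits into cycles, each consisting of rounds followed by an even phase. Given the past, a cycle has mean length $O(n^{3/2}\log n)$. It contains a balanced time with probability at least $1/2$, and it visits $\{0,0\}$ or $\{n,n\}$ with probability at least $1/2$.

Waiting for a balanced time and then for such a visit takes mean time $O(n^{3/2}\log n)$. Each such trial finds the optimum with probability at least $1/2$. □

### D. Two Individuals: The Lower Bound

*Proposition 4:* Every equality-only rule with $N=2$ has $T^*:=\max_{X_0}\mathbb E[T\mid X_0]\ge cn^{3/2}\log n$.

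A run from level $n$ to level $0$ crosses each interval of $|S|$ both inward and outward. We show that, up to controlled errors, the drift favors at most one of these two crossings.

Fix a rule. We may assume $T^*\le n^2$.

*1) Structure of a Rule:* Suppose all four values differ, as they always do for $D\ge3$. By Definition 1, the rule keeps both parents with some probability $1-\nu$ and makes a free step with some probability $\varepsilon$. With probability $\kappa=\nu-\varepsilon$ it *resets*. A reset keeps two copies of a uniform parent, or two copies of a uniform offspring, or a uniform parent and an independent uniform offspring.

With conditional probability at least $1/2$, a reset is a *collapse*: both survivors come from one parent–offspring pair, and $D'\le1$. Otherwise it is a *half step*, in which one uniformly chosen parent is replaced by its own offspring. For $D\ge3$, a half step changes $D$ by $\pm1$ with mean $-D/n$.

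Since $T^*<\infty$, we have $\nu>0$. Put

$$\ell=\min\{n,\nu/\kappa\}\ge1,\qquad L=\sqrt\ell.$$

The reflection $k\mapsto a+b-k$ is a renaming. It exchanges the outcomes *up* and *down* and fixes the other two. Consequently, the next gap has kernel

$$P=(1-q)P_\parallel+p_+P_++p_-P_-,$$

where the three kernels on the right do not depend on $S$. Given $D'$ and the outcome *apart* or *together*, $S'-S$ has mean zero.

Let $\xi$ denote $S'-S$ under the outcome *up*, and let $\mathbb E_D$ denote expectation under that outcome. By (2), for any function $F$ of the gap,

$$\mathbb E[S'F(D')]=S\cdot PF(D)-\frac{2S}n\,\mathbb E_D[\xi F(D')].\tag{5}$$

Put $\alpha(D)=\mathbb E_D\xi$. Then $0\le\alpha(0)\le1$. For $D\ge2$, $\alpha(D)$ is a constant in $[\varepsilon,\nu]$, namely the mean fraction of offspring among the survivors. For $D=1$, $\xi$ is negative only if the lower parent is cloned, and then $\xi=-1/2$. Thus

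$$\alpha(1)\ge-P_\parallel(1,0)/2.\tag{6}$$

Finally, let $\varphi(D)=\ell-(\max\{L+2-D,0\})^2$ for $D\ge2$, and $\varphi(D)=0$ for $D\le2$. Then $0\le\varphi\le\ell$, and

$$\varphi(D)\ge L,\qquad\Delta\varphi\ge-17\nu\qquad(D\ge3).\tag{7}$$

Indeed, by Taylor's formula, a free step or half step lowers $\varphi$ by at most $4L(L+2)/n+4\le16$ on average. A collapse lowers it by at most $\ell$ and has probability at most $\kappa\le\nu/\ell$.

*2) Small Gaps Are Rare:* Start from $\{n,n\}$. Let $G=n^{0.55}$, and let $\sigma$ be the minimum of $T$ and the first time that $D>G$. Define two functions of the state:

$$v=\mathbb E(S'-S)^2,\qquad\omega=\frac1L+\mathbf 1_{D\in\{1,2\}}+\mathbf 1_{D=0}\,\mathbb P(D'\ne0).$$

*Lemma 3:* With probability at least $1/2$, $S_\sigma\le-n/4$. Moreover,

$$\mathbb E\sum_{t<\sigma}(v_t+L\omega_t)\,\mathbf 1_{|S_t|\le n/5}\le CT^*.\tag{8}$$

*Proof:* Using $e^x\le1+x+x^2$ for $|x|\le1$, the drift of $e^{D/\sqrt n}$ is nonpositive for $D\ge4\sqrt n$. Elsewhere it is at most $C$. So $\mathbb P(D_\sigma>G)\le Cn^2e^{-G/\sqrt n}=o(1)$. If $D_\sigma\le G$, then $\sigma=T$ and both survivors have level at most $G+2$. This proves the first claim.

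We have $v\le4+\kappa D^2\mathbf 1_{D\ge3}$ and $\Delta(D^2)\le16-\frac14\kappa D^2\mathbf 1_{D\ge3}$. By (1), $\mathbb E\sum_{t<\sigma}v_t\le CT^*$.

Let $A$ count the times $t<\sigma$ with $D_t\in\{1,2\}$ and $|S_t|\le n/4$. Every departure from gap $0$ with $|S|\le n/5$ leads to such a time. It therefore remains to prove $L\,\mathbb E A\le CT^*$. This is trivial for $\ell<2$.

For $\ell\ge2$ we have $\varepsilon\ge\nu/2$. At a time counted by $A$ we have $p_+\ge1/8$, so $\Delta\varphi\ge\nu L/16$. At all other times $\Delta\varphi\ge-17\nu$. Hence

$$L\,\mathbb E A\le C(T^*+\ell/\nu).$$

To bound $\ell/\nu$, consider a run from $\{\lceil n/2\rceil,n\}$. It keeps $D\ge3$ and cannot finish before it has made a reset or $\lfloor n/5\rfloor$ free steps. This requires at least $c\ell$ free steps and resets on average, each taking mean time $1/\nu$. So $\ell/\nu\le CT^*$. □

*3) A Corrected Center:* We now remove the effect of the gap from the drift of $S$.

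*Lemma 4:* Let $0\le s\le n/5$. There are functions $h$ and $\beta$ of the gap with the following properties.

1) We have $0\le h\le8\min\{\ell,n/200\}$, and $\beta$ is everywhere nonnegative or everywhere nonpositive.
2) Put $Y=S(1-2h(D)/n)$. In every state with $D\le G$, $|S|\le n/5$ and $|S^2-s^2|\le2Ln^{3/2}$,

$$\Delta Y=-\frac{2S}n(\beta(D)+\zeta),\qquad|\zeta|\le\frac{CL\omega}{\sqrt n},\qquad\mathbb E(h(D')-h(D))^2\le C\ell\omega.\tag{9}$$

*Proof:* If $\ell>n/200$, take $h=0$ and $\beta=\max\{\alpha,0\}$. Then (5) and (6) give (9). From now on, $\ell=\nu/\kappa\le n/200$.

*Construction.* Put $q_s=1/2-2s^2/n^2$. On the nonnegative integers, define the kernel

$$Q=(1-q_s)P_\parallel+\tfrac12q_s(P_++P_-).$$

Each of the three kernels has weight at least $1/6$ in $Q$, and also in $P$ at the states under consideration. The proof of (7) applies to $Q$ as well.

Suppose first that gap $1$ is accessible from gap $0$ under $Q$. Let $H(D)$ be the expected sum of $\alpha$ along the $Q$-chain from $D$, before its first visit to $1$. From any gap $D\ge2$, this chain enters $\{0,1\}$ with probability at least $\kappa/4$ per step. So $H$ is finite and $0\le H\le4\ell+H(0)$. With the convention $1/0=\infty$, put

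$$\theta=\min\{1,\ 1/H(0),\ 1/(QH)(1)\},\qquad h=\theta H.$$

If $1$ is not accessible from $0$, put $\theta=0$ and let $h(D)$ be the probability of reaching $0$ before $1$.

In both cases, with $M=1+\theta\ell\le2\ell$,

$$0\le h\le4M,\quad h(1)=0,\quad h(0)\le1,\quad Qh(1)\le1,\quad (Q-I)h=-\theta\alpha\ \text{ on }D\ne1.\tag{10}$$

Put $\beta=\alpha+(Q-I)h$. For $D\ne1$ it equals $(1-\theta)\alpha\ge0$. If $\theta=1$, it vanishes there and so has constant sign. If $\theta<1$, then $h(0)=1$ or $Qh(1)=1$. Either alternative gives $Qh(1)\ge P_\parallel(1,0)/2$, and then $\beta(1)\ge0$ by (6). This proves property 1.

*Size of $h$.* We claim that

$$\kappa M=\kappa+\theta\nu\le C/L,\qquad\text{and hence}\qquad\nu M\le CL.\tag{11}$$

Since $\kappa\le1/\ell$, only $\theta\nu$ needs a bound, and we may assume $\theta>0$ and $\ell\ge2$. By (7), the $Q$-chain needs mean time at least $L/(17\nu)$ to go from $3$ to $\{0,1,2\}$. Meanwhile $\alpha\ge\nu/2$, so $H(3)\ge L/34$. Hence $1/\theta\ge QH(1)\ge\varepsilon H(3)/6\ge c\nu L$, which proves (11).

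*Increments of $h$.* We next claim that

$$|h(D+2)-h(D)|\le\frac{CM}{L+D}\qquad(D\ge1).\tag{12}$$

We first prove the bound $CM/L$, which is trivial for $\ell<2$. For $\ell\ge2$, start the $Q$-chain at $D+2$, and let $p$ be the probability of a reset before it reaches $D$. Until then, it moves by $\pm2$ with probability $\varepsilon q_s/2$ each. First-step analysis gives $\frac12\varepsilon q_sp^2=\kappa(1-p)$, so $p\le C/L$. The mean time until a reset or arrival is $p/\kappa$. By (10), the increment is at most $\theta\nu p/\kappa+4Mp\le CM/L$ in absolute value.

For $D\ge3$, run copies from $D$ and $D+2$ with the same outcomes and actions. Stop when they collapse or the lower copy enters $\{1,2\}$. They accumulate the same sum of $\alpha$, and a collapse makes them equal. The noncollapsing moves form a martingale of total variance at most $8\ell$. By Kolmogorov's inequality, the copies stop without collapsing with probability at most $\min\{1,8\ell/(D-2)^2\}\le CL/D$. In that event their values of $h$ differ by at most $CM/L$. This gives the bound $CM/D$ and proves (12).

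*The remainder.* By (5), the drift formula in (9) holds with

$$\zeta=(q-q_s)\Big(\frac{P_++P_-}2-P_\parallel\Big)h+\frac D{2n}(P_--P_+)h-\frac2n\,\mathbb E_D[\xi h(D')].\tag{13}$$

By (2), $|q-q_s|\le5L/\sqrt n$.

Let $D\ge3$, so that $\omega=1/L$. We bound the three terms of (13) in turn.

- Under $P_\parallel$ only resets change the gap, so $|(P_\parallel-I)h|\le4\kappa M\le C/L$. Also $|(Q-I)h|\le\theta\nu\le C/L$. The first term equals $(q-q_s)(Q-P_\parallel)h/q_s$ and is therefore $O(1/\sqrt n)$.
- Collapses give the same law of $D'$ under $P_+$ and $P_-$. By (12), $|(P_--P_+)h|\le C\nu M/D$. So the second term is $O(L/n)$.
- Given the type of action and $D'$, the mean of $\xi$ lies in $[0,1]$, and it is $0$ when both parents are kept. So the third term is $O(\nu M/n)=O(L/n)$.

Since $L\le\sqrt n$, we obtain $|\zeta|\le C/\sqrt n$. The second moment in (9) is at most

$$\varepsilon(CM/L)^2+16\kappa M^2\le C\kappa M^2\le C\ell/L.$$

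Now let $D\le2$, and put $J=h(D')-h(D)$. Under $Q$ we have $\mathbb E|J|\le C\omega$, for the following reasons.

- For $D=1$, $\mathbb E|J|=Qh(1)\le1$.
- For $D=0$, we have $\mathbb E J\le0$ and $J\ge-\mathbf 1_{D'\ne0}$. So $\mathbb E|J|\le2Q(0,\{1,2\})\le12\omega$.
- For $D=2$, we have $\mathbb E J\ge-1$. The outcome *together* leads to a gap of at most $2$, and the other outcomes show four distinct values. So the positive part of $J$ has mean at most $h(0)+C\varepsilon M/L+4\kappa M\le C$.

Because all weights are at least $1/6$, the bound $\mathbb E|J|\le C\omega$ also holds under each of the three kernels and under $P$. This bounds the first two terms of (13) by $CL\omega/\sqrt n$, and it gives $\mathbb E J^2\le C\ell\omega$.

For $D\in\{1,2\}$, the third term is $O(\ell/n)$ and $\omega\ge1$. For $D=0$, it is $O(1/n)$, because $P_\parallel h(0)\le6Qh(0)\le6$. In both cases it is $O(L\omega/\sqrt n)$. □

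*4) Proof of Proposition 4:* For each scale $\rho=2^in^{3/4}\le n^{7/8}$, with $i=0,1,\ldots$, put

$$w=\min\{\rho,\ Ln^{3/2}/\rho\}\ge n^{5/8}.$$

Choose $\lfloor\rho/w\rfloor$ disjoint open intervals of length $w$ in $(\rho,2\rho)$. For each interval, apply Lemma 4 at its midpoint $s$. Put $s^*=-s$ if $\beta$ is nonnegative, and $s^*=s$ otherwise. Call $\{|S-s^*|<w/2\}$ the *zone* of this interval.

All zones are disjoint. In a zone, when $D\le G$, (9) applies and $-S\beta(D)\ge0$. Thus the main term of the drift points away from the optimum.

Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,-1/8]$ and $0$ on $[1/8,\infty)$. For each zone, put $F=\chi((Y-s^*)/w)$.

The factor $1-2h/n$ lies in $[1-\delta,1]$, where $\delta=16\min\{\ell,n/200\}/n$. Both cases in the definition of $w$ give $3\rho\delta\le w/4$. It follows that $F=0$ for $S\ge s^*+3w/8$ and $F=1$ for $S\le s^*-3w/8$.

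Before $\sigma$ we have $|S'-S|\le G/2+1\le w/8$, so $\Delta F=0$ outside the zone. Also $F(X_0)=0$, and $\mathbb E F(X_\sigma)\ge1/2$ by Lemma 3.

Inside the zone, (9) gives $\mathbb E(Y'-Y)^2\le C(v+\rho^2\ell\omega/n^2)$. Since $\chi$ is nonincreasing, Taylor's formula yields

$$\Delta F\le\frac{C\rho L\omega}{n^{3/2}w}+\frac C{w^2}\Big(v+\frac{\rho^2\ell\omega}{n^2}\Big).$$

The choice of $w$ ensures $n^{3/2}/(\rho w)\le1$ and $\rho\ell/(w\sqrt n)\le L$. Therefore, before $\sigma$,

$$n^{3/2}\,\frac w\rho\,\Delta F\le C(v+L\omega)\,\mathbf 1_{\text{zone}}.$$

Apply (1) and sum over all zones. The ratios $w/\rho$ add up to at least $1/2$ on each scale, and there are at least $\frac18\log_2n$ scales. By (8),

$$\tfrac1{32}\,n^{3/2}\log_2n\le C\,\mathbb E\sum_{t<\sigma}(v_t+L\omega_t)\,\mathbf 1_{|S_t|\le n/5}\le CT^*.\qquad\square$$

## IV. Conclusion

For memoryless equality-only selection with one-bit mutation on $\mathcal F_n$, we have determined the optimal order of the worst-case mean first hitting time for every population size. One individual is asymptotically no better than a blind walk. A second makes the time polynomial. A third gains a further factor of order $\sqrt n$ and matches, up to a constant, any rule of the same population size that is tailored to the function. Further individuals give a speedup proportional to their number until $N$ is of order $\log n$, and only a constant factor after that.

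The exponent $3/2$ belongs to unordered populations, as defined in [1]. If two individuals occupied labeled slots and selection knew each offspring's parent, they could act as head and tail directly.

Two questions remain open. For $N=2$ and a fixed unknown function, a rule may also use the order of the fitness values. Our results place the optimal worst-case time of such rules only between $\Omega(n\log n)$ and $O(n^{3/2}\log n)$. We also do not know how Theorem 1 changes under bitwise mutation.
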